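# Randomized Excursion Smoothing: Near-Optimal Message Interception under Structure Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-interception smoothing certifies Graph Neural Networks (GNNs) by randomly deleting edges and ablating nodes, but it does not cover unknown changes to the graph structure. To withstand $\rho$ inserted edges, uniform independent deletion can keep an edge with probability at most $1/\rho$, so a $k$-hop path survives with probability at most $\rho^{-k}$. We show that this loss is avoidable. We consider undirected graphs on $n$ fixed nodes and adversaries that make $\rho$ edits, each flipping an edge or replacing all features of a node. No certified scheme can reliably pass messages from a node set that $\rho$ edits can cut off from the target. We construct a polynomial-time interception scheme that matches this bound on every graph up to a factor $n^{o(1)}$. It certifies $\rho$ edits at any fixed vote margin, and it keeps the target connected, with probability $0.99$, to any given node set that takes $\rho\, n^{o(1)}$ edits to cut off. The surviving paths may be long. If samples may be rewired, one hop suffices and the factor improves to $O(\log^7 n)$. In both settings a factor $\Omega(\log n/\log\log n)$ is necessary.

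## 1 Introduction

A message-passing GNN classifies a target node using information that travels to it along edges. The same edges carry adversarial information. Scholten et al. (2022) turn this observation into a certificate. They delete edges and ablate nodes at random, take a majority vote, and bound the probability that a manipulated message gets through.

They also point out three limits. Their certificate does not cover unknown edge insertions. It improves under sparsification, but only if the sparsification itself is not attacked. And it deletes all edges with the same probability, although central edges may call for a different treatment.

Model-agnostic certificates that do cover insertions typically perturb or partition edges independently of one another (Bojchevski et al., 2020; Xia et al., 2024; Li and Wang, 2025). At large radii, partitioning leaves almost no connectivity on which to pass messages (Gosch et al., 2026).

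How much connectivity does a certificate have to destroy? There is one obvious obstruction. If $\kappa(S)$ edits cut a node set $S$ off from the target, a prediction that relies on $S$ cannot be robust to $\kappa(S)$ edits. We prove that, up to a subpolynomial factor, this is the only obstruction to receiving a message from $S$. One smoothing distribution achieves this for all undirected graphs and all sets $S$, without knowing which set is informative.

Our idea is to keep exactly the edges traversed by a few random *excursions* from the target. Plain random walks already reduce the cost of distance from exponential to linear. To remove the dependence on distance, we let the walk take shortcuts computed from the graph. The adversary controls the input of this computation, so the main difficulty is to make the shortcuts insensitive to edits.

Our main contributions are:

- An interception scheme for joint structure and feature attacks that is within $n^{o(1)}$ of the cut bound on every undirected graph (Theorem 2). With rewiring, it is within $O(\log^7 n)$ (Theorem 3).
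- A random-walk scheme with a closed-form certificate, which loses only a factor $O(k)$ on edge-disjoint $k$-hop paths (Theorem 1).
- Lower bounds showing that factors $\Omega(k)$ and $\Omega(\log n/\log\log n)$ are unavoidable, and that two-layer GNNs without rewiring must lose $n^{\Omega(1)}$ (Theorem 4).

## 2 Preliminaries and Background

**Threat model.** Fix a set $V$ of $n\ge2$ nodes and a target $v\in V$. A graph $G$ consists of undirected edges on $V$ and features $x_w\in\mathbb R^d$. An *edit* inserts an edge, deletes an edge, or replaces the features of one node. Let $B_\rho(G)$ be the set of graphs within $\rho\ge1$ edits of $G$. This contains the feature-only threat model of Scholten et al. (2022).

**Interception.** An *interception scheme* $\phi$ maps $G$ to a random graph $\phi(G)$ by deleting edges and replacing the features of some nodes with a token $t\notin\mathbb R^d$. These choices may be correlated and may depend on $G$. A *rewiring scheme* may also insert edges, but only within the connected component of $v$ in $G$.

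A node is *heard* if it is not ablated and is connected to $v$ in $\phi(G)$. We write $E_S$ for the event that some node of $S\subseteq V$ is heard.

**Randomized smoothing.** For a base classifier $f$, let $p_y(G)=p(f_v(\phi(G))=y)$. The smoothed classifier predicts $g_v(G)=\arg\max_y p_y(G)$ (Cohen et al., 2019).

**Definition 1.** A scheme is *$(\rho,\varepsilon)$-stable* if $\mathrm{TV}(\phi(G),\phi(G'))\le\varepsilon$ for all $G$ and all $G'\in B_\rho(G)$.

The total variation distance $\mathrm{TV}$ is the largest possible change of a label probability over all base classifiers. A stable scheme therefore certifies $g_v(G')=g_v(G)$ on $B_\rho(G)$ whenever the two largest label probabilities differ by more than $2\varepsilon$. This includes attacks on any preprocessing inside $\phi$.

**Connectivity.** Let $G^+$ be $G$ with a new leaf $w^*$ attached to every node $w$. Its node set $V^+$ has size $N=2n$. The *leaf edge* $ww^*$ stands for the features of $w$.

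For a set $F$ of edges of $G^+$, let $\kappa(F)$ be the least number of edges whose removal leaves no edge of $F$ in the component of $v$. By Menger's theorem, there are $\kappa(F)$ edge-disjoint trails from $v$, each consisting of a path that avoids $F$ followed by one edge of $F$.

We identify $S\subseteq V$ with its leaf edges. Then $\kappa(S)$ is the least number of edits that disconnect or overwrite every node of $S$. It is also the largest number of edge-disjoint paths in $G$ from $v$ to distinct nodes of $S$. We write $\kappa_k(S)$ for this number when paths have at most $k$ edges.

**Proposition 1 (Cut bound).** For a $(\rho,\varepsilon)$-stable interception or rewiring scheme, $\kappa(S)\le\rho$ implies $p(E_S)\le\varepsilon$.

*Proof.* Let $G'\in B_\rho(G)$ disconnect or change the features of every node of $S$. Consider the event that some $w\in S$ is connected to $v$ and carries $x_w$. It has probability $p(E_S)$ under $\phi(G)$ and probability $0$ under $\phi(G')$. ∎

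Independent deletion falls far short of this bound.

**Proposition 2.** Suppose an interception scheme keeps each edge independently with the same probability $q$ and is $(\rho,\frac12)$-stable with $\rho<n$. Let $G$ consist of $m$ paths of $k$ edges that start at $v$ and are otherwise disjoint, and let $S$ be their endpoints. Then $\kappa_k(S)=m$, but $p(E_S)\le m\rho^{-k}$.

*Proof.* Inserting $\rho$ edges at an isolated target changes the sample with probability at least $1-(1-q)^\rho$. Hence $q\le1/\rho$, and each path survives with probability $q^k$. ∎

## 3 Randomized Excursion Smoothing for Graph Neural Networks

A *route* is a walk with distinct endpoints in the complete graph on $V^+$. A *route measure* $\mu$ assigns rates $\mu(\omega)\ge0$ of finite sum to routes, with equal rates for a route and its reversal. Given $\mu=\mu_G$ and $u>0$, we sample $\phi(G)$ as follows.

1. Start a particle at $v$. While at a node $a$, it takes each route $\omega$ starting at $a$ at rate $\mu(\omega)$ and moves instantly to its end.
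2. Stop when the particle has spent total time $u$ at $v$.
3. Keep the edges of $G$ that were traversed. Ablate every node whose leaf edge was not traversed.

An *excursion* is the sequence of routes between two stays at $v$. Let $H_{ab}$ be the total rate of routes from $a$ to $b$. We regard the symmetric rates $H$ as conductances.

Suppose each pair in a set $F$ has single-step rate at least $1$. *Flag* a rate-one part of each such step, in both directions. Replace each flagged unit conductor $ab$ by unit conductors from $a$ and from $b$ to a new node $\partial$. Let $\mathcal C(F)$ be the effective conductance between $v$ and $\partial$.

We write $n_e(\omega)$ for the number of times $\omega$ traverses the pair $e$. For nonnegative vectors, let $I(x\|y)=\sum_i\big(x_i\ln(x_i/y_i)-x_i+y_i\big)$. We use three standard facts about reversible chains (proof in Appendix A).

**Lemma 1.**

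- (a) The expected number of traversals of $e$ is at most $u\sum_\omega\mu(\omega)n_e(\omega)$.
- (b) The number of excursions with any given property is Poisson distributed. The number that contain a flagged step has mean $u\,\mathcal C(F)$.
- (c) The Kullback–Leibler divergence between the trajectories under $\mu$ and $\mu'$ is at most $u\,I(\mu\|\mu')$.

## 4 Provable Certificates against Structure and Feature Attacks

**Special case of plain random walks.** The simplest route measure uses only single edges.

**Theorem 1.** Let $\mu_G$ give rate $1$ to each oriented edge of $G^+$. The resulting scheme is $(\rho,1-e^{-2u\rho})$-stable for every $\rho$. For all $G$, $S$ and $k$,
$$p(E_S)=1-e^{-u\,\mathcal C(S)}\ \ge\ 1-\exp\Big(-\frac{u\,\kappa_k(S)}{k+1}\Big).$$

Proof in Appendix A. On the graph of Proposition 2, hearing $S$ with constant probability limits independent deletion to radius $O(m^{1/k})$. Plain excursions reach radius $\Omega(m/k)$.

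**General case.** A random walk crosses long, narrow regions poorly, so $\mathcal C(S)$ can be polynomially smaller than $\kappa(S)$. Our main result replaces the effective conductance by the minimum cut.

**Theorem 2 (Near-optimal interception).** There is $\alpha=\exp\big(O(\sqrt{\log n\log\log n})\big)$ with the following property. For every $\rho\ge1$ and $\varepsilon\in(0,1)$, there is a $(\rho,\varepsilon)$-stable interception scheme such that, for all $G$ and $S$,
$$p(E_S)\ \ge\ 1-\exp\Big(-\frac{\varepsilon^2\,\kappa(S)}{\alpha\rho}\Big).$$
It can be sampled to within total variation distance $\xi$ in expected time $\mathrm{poly}(n,\log(1/\xi))$.

Let $c^0_e=1$ for the edges of $G^+$ and $c^0_e=N^{-3}$ for all other pairs. The core of the proof is the following construction.

**Lemma 2 (Stable shortcuts).** For large $N$, there are $\beta=\exp\big(O(\sqrt{\log N\log\log N})\big)$ and route measures $\mu_G$, with single-step rates at least $c^0$, such that:

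- (i) $\sum_\omega\mu_G(\omega)n_e(\omega)\le\beta c^0_e$ for every pair $e$;
- (ii) $I(\mu_G\|\mu_{G'})\le\beta\rho$ whenever $G'\in B_\rho(G)$;
- (iii) $\mathcal C(F)\ge\kappa(F)/\beta$ for every set $F$ of edges of $G^+$.

*Proof sketch* (proof in Appendix B). Every node sends traffic to random nearby hubs. Congested edges become longer, and nodes incident to long edges send more traffic. This feedback is a contraction, so its equilibrium responds little to edits. The node-to-hub connections form a new graph of much smaller total weight, which can carry every flow except for its first and last few steps. We recurse on that graph. ∎

*Proof of Theorem 2.* For bounded $n$, the plain scheme suffices. Otherwise use Lemma 2 with $u=\varepsilon^2/(2\beta\rho)$.

Let $G'\in B_\rho(G)$. By Lemma 1(c), (ii) and Pinsker's inequality, the two trajectories can be coupled to agree except with probability $\sqrt{u\beta\rho/2}=\varepsilon/2$. Equal trajectories give equal samples unless they traverse a flipped pair or the leaf edge of a modified node. By Lemma 1(a) and (i), this has probability at most $u\beta\rho\le\varepsilon/2$. Thus the scheme is stable.

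Now let $F$ be any edge set of $G^+$ with $\kappa(F)\ge1$. By (i), the expected number of excursions that traverse a non-edge of $G^+$ is at most $u\beta/N$. By Lemma 1(b) and (iii), the number of excursions that contain a flagged step and use only edges of $G^+$ is Poisson with mean at least
$$u\big(\kappa(F)/\beta-\beta/N\big)\ge u\,\kappa(F)/(2\beta),$$
since $2\beta^2\le N$ for large $N$. Any such excursion connects $v$ to an edge of $F$. Take $F=S$ and $\alpha=4\beta^2$. The running time is shown in Appendix B.5. ∎

**Consequences for classification.** Suppose the nodes of $S$ reveal the binary class of $v$, and all other nodes carry no evidence. An $n$-layer GNN with max-aggregation is correct whenever $E_S$ occurs. With $\varepsilon=1/4$, Theorem 2 certifies any radius $\rho\le\kappa(S)/(23\alpha)$. No message-passing classifier is correct and robust to $\kappa(S)$ edits for both classes.

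More generally, the scheme preserves every distinction that a sufficiently robust message-passing model can make.

**Corollary 1.** Suppose some classifier depends only on the component of $v$ and takes different constant values on $B_r(G)$ and $B_r(G')$. Then the scheme of Theorem 2 satisfies
$$\mathrm{TV}(\phi(G),\phi(G'))\ge1-\exp\big(-\varepsilon^2r/(2\alpha\rho)\big).$$

Proof in Appendix A.

**Rewiring.** If shortcuts need not be expanded into paths of $G$, the loss becomes polylogarithmic and a single layer receives all heard messages.

**Theorem 3.** The statement of Theorem 2 holds with $\alpha=O(\log^7n)$ for a rewiring scheme whose samples are stars centered at $v$.

Proof in Appendix C.

## 5 Discussion

**Optimality.** Some loss against the cut bound is necessary, and long paths cannot be avoided in general.

**Theorem 4.** Let $\varepsilon=1/20$.

- (a) For every large even $k$, there are a graph with $n=k^{O(k)}$ nodes and a budget $\rho$ with the following property. Every $(\rho,\varepsilon)$-stable interception or rewiring scheme has a set $S$ with $\kappa_k(S)\ge k\rho/200$ and $p(E_S)<1/2$.
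- (b) For infinitely many $n$, there are a graph and a budget $\rho$ with the following property. Every $(\rho,\varepsilon)$-stable interception scheme has a set $S$ with $\kappa_2(S)\ge\Omega(n^{1/60})\rho$ that is heard within two hops with probability at most $1/5$.

Proof in Appendix D. By (a), Theorem 1 is optimal as a function of $k$, and the factor $\alpha$ must be $\Omega(\log n/\log\log n)$. With rewiring, the best factor is therefore $\log^{\Theta(1)}n$. Without rewiring, we leave open whether a polylogarithmic factor is possible.

**Limitations.** The certificates hold for every base classifier. The utility guarantee says that each well-connected set is likely to be heard. It does not say that an arbitrary trained GNN keeps its accuracy. Samples are drawn per target, and every inserted edge counts towards the budget.

The plain scheme needs no preprocessing and takes at most $2u(|E|+n)$ steps per sample in expectation, where $|E|$ is the number of edges. Theorems 2 and 3 are asymptotic and have large constants. We report no experiments.

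## 6 Related Work

**Certificates for GNNs.** The interception viewpoint is due to Scholten et al. (2022), who build on randomized ablation (Levine and Feizi, 2020). Lai et al. (2024) use it for collective certificates against node injection. Sparse smoothing (Bojchevski et al., 2020) and hash-based partitions (Xia et al., 2024; Li and Wang, 2025) cover edge edits. AuditVotes (2025) and Gosch et al. (2026) repair damaged samples with predicted edges. To our knowledge, no earlier certificate guarantees that messages survive at a rate close to the minimum cut.

**Random walks and robustness.** That walks rarely cross a few adversarial edges underlies Sybil defenses (Yu et al., 2008) and private PageRank (Epasto et al., 2022). The formula $1-e^{-u\mathcal C}$ is the finite-graph form of the law of random interlacements (Sznitman, 2010). Theorem 1 applies these ideas to smoothing.

**Routing and sensitivity.** On a fixed graph, connected samples that meet well-connected sets can be obtained by rounding (Garg et al., 2000) on congestion trees (Räcke, 2008). This does not control how the distribution changes with the graph, so it gives no certificate against edits. Our recursion borrows from boundary-linked expander hierarchies (Goranci et al., 2021), exponentially decaying demands (Haeupler et al., 2022), and regularization for low sensitivity (Varma and Yoshida, 2021). The new ingredient is the equilibrium of Appendix B and its stability. Theorem 4 adapts constructions of Halperin et al. (2007) and Assadi et al. (2025).

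## 7 Conclusion

On undirected graphs, certifying against edge and feature edits does not require destroying multi-hop connectivity. Up to a subpolynomial factor, minimum cuts determine which messages a certified interception scheme can let through. Future work could seek a polylogarithmic factor without rewiring, or control the length of the surviving paths.

## References

- Assadi, Bernstein, Langley, Lau, Wang (2025). Streaming and communication complexity of load-balancing via matching contractors. SODA. arXiv:2410.16094.
- AuditVotes: Elevating provable defense for GNNs with efficient augmentation and conditional smoothing (2025). arXiv:2503.22998.
- Bojchevski, Gasteiger, Günnemann (2020). Efficient robustness certificates for discrete data. ICML.
- Cohen, Rosenfeld, Kolter (2019). Certified adversarial robustness via randomized smoothing. ICML.
- Epasto, Mirrokni, Perozzi, Tsitsulin, Zhong (2022). Differentially private graph learning via sensitivity-bounded personalized PageRank. NeurIPS.
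- Garg, Konjevod, Ravi (2000). A polylogarithmic approximation algorithm for the group Steiner tree problem. J. Algorithms.
- Goranci, Räcke, Saranurak, Tan (2021). The expander hierarchy and its applications to dynamic graph algorithms. SODA.
- Gosch, Chen, Scholten, Günnemann (2026). Certifying graph neural networks against label and structure poisoning. ICML. arXiv:2611.03350.
- Haeupler, Räcke, Ghaffari (2022). Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality. STOC.
- Halperin, Kortsarz, Krauthgamer, Srinivasan, Wang (2007). Integrality ratio for group Steiner trees and directed Steiner trees. SIAM J. Comput.
- Lai et al. (2024). Collective certified robustness against graph injection attacks. arXiv:2403.01423.
- Levine, Feizi (2020). Robustness certificates for sparse adversarial attacks by randomized ablation. AAAI.
- Li, Wang (2025). AGNNCert: Defending graph neural networks against arbitrary perturbations with deterministic certification. arXiv:2502.00765.
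- Lyons (1992). Random walks, capacity and percolation on trees. Ann. Probab.
- Lyons, Peres (2016). *Probability on Trees and Networks.* Cambridge University Press.
- Räcke (2008). Optimal hierarchical decompositions for congestion minimization in networks. STOC.
- Scholten, Schuchardt, Geisler, Bojchevski, Günnemann (2022). Randomized message-interception smoothing: Gray-box certificates for graph neural networks. NeurIPS. arXiv:2301.02039.
- Sznitman (2010). Vacant set of random interlacements and percolation. Ann. Math.
- Varma, Yoshida (2021). Average sensitivity of graph algorithms. SODA.
- Xia, Yang, Wang, Jia (2024). GNNCert: Deterministic certification of graph neural networks against adversarial perturbations. ICLR.
- Yu, Gibbons, Kaminsky, Xiao (2008). SybilLimit: A near-optimal social network defense against Sybil attacks. IEEE S&P.

## A Proofs for Excursion Smoothing

We use Thomson's principle (Lyons and Peres, 2016, Ch. 2). A flow $\theta$ of value $s$ from $v$ to $\partial$ shows that the effective conductance is at least $s^2$ divided by the energy of $\theta$. The energy is the sum of $\theta_e^2/(\text{conductance of }e)$ over all conductors $e$.

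**Proof of Lemma 1.** Since $H$ is symmetric, counting measure is invariant for the particle. By the cycle formula for invariant measures, the expected time spent at any node is $u$ if the particle can reach it, and $0$ otherwise. This gives (a).

Excursions are independent and identically distributed, and they start at constant rate in the time spent at $v$. So their counts are Poisson. Redirect flagged steps to $\partial$. Excursions then reach $\partial$ at a rate equal to the total conductance at $v$ times the escape probability, which is $\mathcal C(F)$. This gives (b).

The log-likelihood ratio of a trajectory is the sum of $\ln(\mu(\omega)/\mu'(\omega))$ over the routes taken, minus the time integral of the difference of the total rates at the current node. Taking expectations and using the occupation times gives (c). ∎

**Proof of Theorem 1.** Let $F$ consist of the flipped pairs and the leaf edges of modified nodes, so $|F|\le\rho$. Run a particle on the union of $G^+$ and $G'^+$ with $F$ flagged. The particles for $G$ and $G'$ can both follow it until its first flagged step. If there is none, the two samples coincide. The total conductance at $\partial$ is at most $2\rho$, so Lemma 1(b) gives stability.

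With the leaf edges of $S$ flagged, $E_S$ is the event that a flagged step occurs. This gives the equality. Sending one unit along each of $\kappa_k(S)$ edge-disjoint paths and on to $\partial$ has energy at most $(k+1)\kappa_k(S)$. This gives the inequality. The same argument shows $\mathcal C(F)\ge\kappa(F)/(n+1)$ for every edge set $F$, which covers bounded $n$ in Theorem 2 and Corollary 1. ∎

**Proof of Corollary 1.** Let $F$ contain the edges of $G$ absent from $G'$, and the leaf edges of nodes whose features differ. Define $F'$ symmetrically.

Suppose $\kappa_G(F)+\kappa_{G'}(F')\le r$. Remove both minimum cuts from both graphs, where removing a leaf edge means setting the features to $0$. The two components of $v$ become identical, which contradicts the assumption.

So, by symmetry, $\kappa_G(F)>r/2$. The proof of Theorem 2 shows that $\phi(G)$ retains an edge or feature vector from $F$ with the claimed probability. This never happens under $\phi(G')$. ∎

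## B Stable Shortcuts (Proof of Lemma 2)

For nonnegative vectors, let $|x|=\sum_ix_i$ and $h(x,y)=\|\sqrt x-\sqrt y\|_2$. Products of vectors are entrywise. We use the following elementary facts.

- Summing or dropping entries increases neither $h$ nor $I$, and $h^2\le I$.
- Splitting $x_i$ and $y_i$ according to distributions $P_i$ and $P_i'$ increases $I(x\|y)$ by $\sum_ix_i\mathrm{KL}(P_i\|P_i')$.
- For scalars, $1\le s\coth s\le1+s$ with $s=\frac14|\ln(x/y)|$ gives
$$4(\sqrt x-\sqrt y)^2\le(x-y)\ln(x/y)\le(4+|\ln(x/y)|)(\sqrt x-\sqrt y)^2.\tag{1}$$

Throughout, $N$ is large and
$$L=20\ln N,\qquad C=80L^2,\qquad4\le R\le N^3,\qquad\tau=1/(RL).$$
Since $I(x\|y)+I(y\|x)=\sum_i(x_i-y_i)\ln(x_i/y_i)$, inequality (1) gives $I\le Lh^2$ whenever corresponding entries are within a factor $N^9$.

### B.1 Congestion lengths

Give each pair $e$ of $V^+$ a length $\ell_e\ge1/R$, and let $\ell(\gamma)=\sum_en_e(\gamma)\ell_e$. Summing over all walks from $a$ to $z$, including the trivial walk if $a=z$, define
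$$\Gamma(a,z)=\sum_{\gamma:a\to z}e^{-\ell(\gamma)/\tau},\qquad Z_a=\sum_z\Gamma(a,z)^\tau,$$
$$P_a(z)=\frac{\Gamma(a,z)^\tau}{Z_a},\qquad Q_{az}(\gamma)=\frac{e^{-\ell(\gamma)/\tau}}{\Gamma(a,z)}.$$
Let $\mathbb E_a$ denote expectation over a *hub* $z\sim P_a$ and a walk $\gamma\sim Q_{az}$. The function $\ln Z_a$ is a nested log-sum-exp and hence convex in $\ell$. Its partial derivatives are $-\mathbb E_an_e(\gamma)$.

Let $\Gamma_s$ denote $\Gamma$ with $\ell$ replaced by $s\ell$. Since $e^{-\ell_e/(2\tau)}\le N^{-10}$, we have $\Gamma\le\Gamma_{1/2}\le2$. Also $\Gamma(a,a)\ge1$. Hölder's inequality gives $\Gamma_{1-\tau/2}\le\Gamma^{1-\tau}\Gamma_{1/2}^\tau$. Therefore
$$0\le\ln Z_a\le L,\qquad\mathbb E_ae^{\ell(\gamma)/2}=\sum_zP_a(z)\frac{\Gamma_{1-\tau/2}(a,z)}{\Gamma(a,z)}\le2N,\qquad\mathbb E_a\ell(\gamma)\le L,\tag{2}$$
where the last bound uses Jensen's inequality.

Suppose a walk of length at most $1$ joins $a$ and $b$. Prepending it or its reversal shows that $\Gamma(a,z)^\tau$ and $\Gamma(b,z)^\tau$ are within a factor $\exp(1)$ for all $z$. Hence
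$$P_a(z)\le8P_b(z).\tag{3}$$

Fix a scale $m>0$. Capacities $c$ on pairs and supplies $\sigma\ge0$ on nodes are *admissible* if $|c|\le m$, $|\sigma|\le m$, and every $c_e\ge mN^{-6}$. Define demands and loads by
$$D(a,z)=\sigma_aP_a(z),\qquad\lambda_e=\sum_a\sigma_a\mathbb E_an_e(\gamma).$$

**Lemma 3.** For admissible $(c,\sigma)$, there are unique lengths $\ell\ge1/R$ with $\lambda_e=Cc_e\ln(R\ell_e)$ for all $e$. They satisfy
$$\ell_e\le L,\qquad\ln(R\ell_e)\le L,\qquad|c\ell|\le|c|/R+L|\sigma|/C.$$

*Proof.* The function
$$\Psi(\ell)=\sum_a\sigma_a\ln Z_a+C\sum_ec_e\ell_e\big(\ln(R\ell_e)-1\big)$$
is strictly convex and coercive on $\ell\ge1/R$. Its partial derivatives are $Cc_e\ln(R\ell_e)-\lambda_e$. They are nonpositive where $\ell_e=1/R$, so they all vanish at the unique minimizer.

If $\ell_e\ge2$, then $n_e(\gamma)e^{\ell_e/2}\le e^{\ell(\gamma)/2}$. So (2) gives $mN^{-6}\le c_e\le\lambda_e\le2Nme^{-\ell_e/2}$. Hence always $\ell_e\le L$ and $\ln(R\ell_e)\le\ln(N^3L)\le L$.

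Finally, $\ell_e\ln(R\ell_e)\ge\ell_e-1/R$, so
$$C\big(|c\ell|-|c|/R\big)\le\sum_e\lambda_e\ell_e=\sum_a\sigma_a\mathbb E_a\ell(\gamma)\le L|\sigma|.\qquad∎$$

### B.2 Stability of the lengths

With $\ell$ from Lemma 3, define $T(c,\sigma)_a=\sum_{e\ni a}c_e\ell_e$. For two admissible inputs $(c,\sigma)$ and $(c',\sigma')$ at the same scale, put
$$d_c=h(c,c'),\qquad d_\sigma=h(\sigma,\sigma'),\qquad s_e=\big|\sqrt{\ell_e}-\sqrt{\ell'_e}\big|,\qquad d_\ell^2=\sum_e\max(c_e,c_e')s_e^2,$$
$$\mathcal P=\sum_a\sigma_a\mathrm{KL}(P_a\|P_a'),\qquad\mathcal Q=\sum_{a,z}D(a,z)\mathrm{KL}(Q_{az}\|Q'_{az}).$$

**Lemma 4.** We have
$$2Cd_\ell^2+\mathcal P+\tau\mathcal Q\le4CL^3d_c^2+19L^2d_\sigma^2,\tag{4}$$
$$h\big(T(c,\sigma),T(c',\sigma')\big)\le\tfrac12d_\sigma+4L^{3/2}d_c.\tag{5}$$

*Proof.* Every walk $\gamma:a\to z$ satisfies
$$\ell(\gamma)+\ln P_a(z)+\tau\ln Q_{az}(\gamma)=-\ln Z_a.$$
Subtract the primed identity, multiply by $D(a,z)Q_{az}(\gamma)-D'(a,z)Q'_{az}(\gamma)$, and sum over $a,z,\gamma$. The sums converge absolutely because the number of steps has finite mean. Dropping the nonnegative reverse divergences gives
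$$\sum_e(\ell_e-\ell_e')(\lambda_e-\lambda_e')+\mathcal P+\tau\mathcal Q\le\sum_a(\sigma_a-\sigma_a')\ln\frac{Z_a'}{Z_a}.\tag{6}$$
Each term of the two displayed sums is unchanged when the inputs are exchanged.

*Edge terms.* Assume $c_e\ge c_e'$. Then
$$\lambda_e-\lambda_e'=C\big[c_e\ln(\ell_e/\ell_e')+(c_e-c_e')\ln(R\ell_e')\big].$$
We have $|\ell_e-\ell_e'|\le2\sqrt L\,s_e$ and $c_e-c_e'\le2\sqrt{c_e}(\sqrt{c_e}-\sqrt{c_e'})$. By (1), Lemma 3 and Cauchy–Schwarz, the first sum in (6) is at least
$$4Cd_\ell^2-4CL^{3/2}d_\ell d_c\ \ge\ 3Cd_\ell^2-4CL^3d_c^2.$$

*Node terms.* Assume $\sigma_a\ge\sigma_a'$. Put $t_a=\sqrt{\sigma_a}-\sqrt{\sigma_a'}$ and $q_a=\mathbb E_a'\sum_en_e(\gamma)s_e^2$. Convexity of $\ln Z_a$, the bound $\ell_e-\ell'_e\le s_e^2+2s_e\sqrt{\ell_e'}$, Cauchy–Schwarz and (2) give
$$\ln(Z_a'/Z_a)\le\mathbb E_a'[\ell(\gamma)-\ell'(\gamma)]\le q_a+2\sqrt{Lq_a}.$$
The left side is also at most $L$, so it is at most $3\sqrt{Lq_a}$. Since $\sigma_a-\sigma_a'=t_a^2+2t_a\sqrt{\sigma_a'}$, the term of $a$ is at most $Lt_a^2+6t_a\sqrt{L\sigma_a'q_a}$.

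Treat the other nodes with the inputs exchanged. Then
$$\sum_a\min(\sigma_a,\sigma_a')q_a\le\sum_e(\lambda_e+\lambda_e')s_e^2\le2CLd_\ell^2.$$
So the right side of (6) is at most
$$Ld_\sigma^2+6\sqrt{2C}\,Ld_\sigma d_\ell\ \le\ Cd_\ell^2+19L^2d_\sigma^2.$$
This proves (4).

Dividing (4) by $C$ gives $\sqrt2d_\ell\le2L^{3/2}d_c+d_\sigma/2$. Moreover $h(c\ell,c'\ell')\le d_\ell+\sqrt Ld_c$. Each pair has two endpoints, so the left side of (5) is at most $\sqrt2\,h(c\ell,c'\ell')$. This proves (5). ∎

### B.3 One level of shortcuts

Let $c$ be admissible. By Lemma 3, $T(c,\cdot)$ maps $\{\sigma\ge0:|\sigma|\le4m/R\}$ into itself. By (5), it is a contraction for $h$. Let $\sigma$ be its unique fixed point, so that
$$\sigma_a=\sum_{e\ni a}c_e\ell_e.\tag{7}$$
With $\bar\ell_e=\min(\ell_e,1)$, define new capacities for $a\ne z$ by
$$\hat c_{az}=c_{az}\bar\ell_{az}+D(a,z)+D(z,a).$$
Then $\hat c\ge c/R$ and $|\hat c|\le6m/R$.

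To *expand* a step $a\to z$ of $\hat c$, keep it with probability $c_{az}\bar\ell_{az}/\hat c_{az}$. Otherwise replace it by a walk from $Q_{az}$. Call this distribution $\pi_{az}$. Its reversal is $\pi_{za}$.

The *load* of a random family of walks on a pair is the expected number of traversals of that pair.

**Lemma 5.** Let $K=1+CL$.

- (a) For each pair $e$, $\sum_{e'}\hat c_{e'}\,\mathbb E_{\gamma\sim\pi_{e'}}n_e(\gamma)\le Kc_e$.
- (b) For admissible $c,c'$, we have $I(\hat c\|\hat c')=O(L^5)d_c^2$ and $\sum_e\hat c_e\mathrm{KL}(\pi_e\|\pi_e')=O(RL^6)d_c^2$.
- (c) Consider a random family of walks with load at most $\Theta c$. Each walk can be split into a prefix, a middle part and a suffix, where prefix and suffix have fewer than $R$ steps each. The middle parts can be replaced by random walks with the same endpoints and total load at most $8\Theta\hat c$.

*Proof.* (a) The sum is at most $c_e+\lambda_e$, and $\lambda_e\le CLc_e$.

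(b) At the two fixed points, (5) gives $d_\sigma\le8L^{3/2}d_c$. Then (4) gives $d_\ell^2=O(L^3)d_c^2$ and $\mathcal P+\tau\mathcal Q=O(L^5)d_c^2$. All entries of $\sigma,\sigma',c\bar\ell,c'\bar\ell'$ lie in $[mN^{-9},m]$. Hence
$$I(c\bar\ell\|c'\bar\ell')\le L(d_\ell+d_c)^2,\qquad I(D\|D')=I(\sigma\|\sigma')+\mathcal P\le Ld_\sigma^2+\mathcal P.$$
The sum of these two quantities bounds $I(\hat c\|\hat c')$. Adding $\mathcal Q$ bounds the divergence between the measures $\hat c_e\pi_e(\gamma)$ and $\hat c_e'\pi_e'(\gamma)$, which is at least $\sum_e\hat c_e\mathrm{KL}(\pi_e\|\pi_e')$.

(c) Assign to the steps of a walk consecutive half-open intervals of lengths $\bar\ell_e$. *Mark* the steps whose interval meets $U+\mathbb Z$, where $U$ is uniform in $[0,1)$. A step across $e$ is marked with probability $\bar\ell_e$. Every run of unmarked steps has $\ell$-length less than $1$, and thus fewer than $R$ steps.

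The prefix and suffix are the initial and final unmarked runs. If nothing is marked, the whole walk is the prefix. Keep the marked steps. Replace each unmarked run between two marked steps, say from $a$ to $b$, by $a\to z\to b$ with $z\sim P_a$. Omit trivial steps.

Marked steps have load at most $\Theta c\bar\ell$. Charge the two hub steps to $a$ and $b$, respectively. A marked step causes at most one charge at each of its endpoints. By (7), the expected number of charges at a node $a$ is at most $\Theta\sigma_a$. By (3), each charge at $a$ uses hub $z$ with conditional probability at most $8P_a(z)$. So the total load is at most $8\Theta\hat c$. ∎

### B.4 The hierarchy

Set $R=\exp(\sqrt{\ln N\ln\ln N})$ and $m_j=N^2(6/R)^j$. Let $J$ be the first index with $m_J\le1$, so $J=O(\sqrt{\ln N/\ln\ln N})$.

Starting from $c^0$, obtain $c^{j+1}$ from $c^j$ as in B.3 at scale $m_j$. By induction, $|c^j|\le m_j$ and $c_e^j\ge N^{-3}R^{-j}=m_jN^{-5}6^{-j}$. Since $6^J\le N$, all levels are admissible.

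Let $\Pi^j_{ab}$ be the law of the route obtained by expanding a level-$j$ step $a\to b$ down to level $0$, with all expansions independent. Define
$$\mu_G=\sum_{j=0}^J\sum_{a\ne b}c^j_{ab}\,\Pi^j_{ab}.$$
Its conductances are $H=\sum_jc^j$. We verify Lemma 2 with $\beta=RL^{O(J)}$, which has the claimed size.

*(i).* Iterating Lemma 5(a) bounds the sum by $2(J+1)K^Jc^0_e$.

*(ii).* We have $I(c^0\|c'^0)\le L\rho$. Lemma 5(b) and $h^2\le I$ then give $I(c^j\|c'^j)\le L^{O(j+1)}\rho$.

Let $M_j=\sum_ec_e^j\mathrm{KL}(\Pi_e^j\|\Pi_e'^j)$, so $M_0=0$. The chain rule and Lemma 5(a,b) give
$$M_{j+1}\le O(RL^6)\,h(c^j,c'^j)^2+KM_j.$$
Therefore $I(\mu_G\|\mu_{G'})\le2\sum_j\big(I(c^j\|c'^j)+M_j\big)\le RL^{O(J)}\rho$.

*(iii).* Let $\kappa=\kappa(F)\ge1$, and take the $\kappa$ trails given by Menger's theorem. Replace the last edge of each by the corresponding conductor to $\partial$. These conductors contribute energy $\kappa$. The remaining paths avoid $F$ and have load at most $c^0$.

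Apply Lemma 5(c) to them, leave the prefixes and suffixes on level $0$, and repeat with the new middle parts on levels $1,\dots,J-1$. Taking expectations gives a flow of value $\kappa$, with the levels treated as parallel conductors.

On level $j<J$, the load is at most $8^jc^j$ and sums to at most $2R\kappa$. So the energy there is at most $2R\,8^j\kappa$. On level $J$, the energy is at most $64^J|c^J|\le64^J$. The total is at most $4R\,64^J\kappa$, and Thomson's principle gives $\mathcal C(F)\ge\kappa/(4R\,64^J)$. ∎

### B.5 Running time

Let $W$ be the matrix with entries $e^{-\ell_{ab}/\tau}$ and zero diagonal. Then $\Gamma=(\mathrm{Id}-W)^{-1}$. So $\Psi$ and its gradient can be evaluated on the box $1/R\le\ell_e\le L$ in time polynomial in $N$ and the number of bits of precision. On this box $\Psi$ is strongly convex with modulus at least $1/\mathrm{poly}(N)$. The ellipsoid method therefore finds its minimizer in polynomial time.

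The iteration of $T$ converges geometrically. An error $\eta$ in the lengths changes $\ln P_a(z)$ and $\ln Q_{az}(\gamma)$ by at most $\mathrm{poly}(N)\eta$ times one plus the number of steps of $\gamma$. By Lemmas 4 and 5, each of the $O(\log N)$ levels amplifies errors by at most $\mathrm{poly}(N)$. Thus $\mathrm{poly}(N,\log(1/\xi))$ bits suffice.

To sample $Q_{az}$, move from the current node $b$ to $b'$ with probability $W_{bb'}\Gamma(b',z)/\Gamma(b,z)$, and stop with the remaining probability. By (i), a sample takes at most $u\beta N^2\le N^2$ steps in expectation. ∎

## C Rewiring (Proof of Theorem 3)

For bounded $n$, join the nodes heard by the plain scheme directly to $v$. For large $n$, we compute every level from $c=c^0$, with $m=N^2$ and $R=N^3$.

**Construction.** Let $\sigma_a^0=\sum_{e\ni a}c_e$. For $1\le j\le J=\lceil\log_2N\rceil$, let $\sigma^j$ be the fixed point of
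$$\sigma\mapsto\sigma^{j-1}/16+T(c,\sigma).$$
By Lemma 3 and (5), this map is a contraction of $\{\sigma\ge0:|\sigma|\le m\}$. Let $\ell^j,P^j,D^j$ be the associated quantities.

Put $b^0_e=1$ and $b^j=b^{j-1}/16+\ell^j$. Then $\sigma^j_a=\sum_{e\ni a}c_eb_e^j$. Lemma 3 gives $|\sigma^j|\le|\sigma^{j-1}|/8+2/N$, so $|\sigma^J|\le1/2$.

Run the particle with single-step rates
$$H_{az}=c_{az}+\sum_{j=1}^J\big(D^j(a,z)+D^j(z,a)\big).$$
Select $w$ if its leaf edge is traversed and $w$ lies in the component of $v$ in $G$. Output the star that joins $v$ to the selected nodes, and ablate all unselected nodes.

**Stability.** We have $d_c^2\le\rho$. Let $h_j=h(\sigma^j,\sigma'^j)$, so $h_0\le\sqrt2d_c$. By (5),
$$h_j\le h_{j-1}/4+h_j/2+4L^{3/2}d_c.$$
Hence $h_j\le16L^{3/2}d_c$ for all $j$. All supplies lie in $[N^{-3},N^2]$, so (4) gives $I(D^j\|D'^j)\le Lh_j^2+\mathcal P=O(L^5)\rho$. Thus $I(H\|H')=O(L^6)\rho$.

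Each $D^j$ is routed with load at most $CLc$. So every cut has $H$-weight at most $O(L^4)$ times its $c$-weight.

Equal trajectories give equal samples unless the particle enters the leaf of a modified node, or leaves the component of $v$ in $G^+\cap G'^+$. These cuts have total $c$-weight $O(\rho)$. By Lemma 1 and Pinsker's inequality, the samples are within total variation distance $O(\sqrt{uL^6\rho}+uL^4\rho)$. This is at most $\varepsilon$ for a suitable $u=\Theta(\varepsilon^2/(L^6\rho))$.

**Conductance.** We may assume that $S$ lies in the component of $v$ and that $\kappa=\kappa(S)\ge1$. Take $\kappa$ edge-disjoint paths from $v$ to distinct nodes of $S$. We shorten each from both ends in stages $j=1,\dots,J$. A path is finished once no edges remain.

At stage $j$, mark the remaining subpath as in Lemma 5(c), using interval lengths $\min(b^j_e,1)$.

- If nothing is marked, join its two ends through a hub drawn from $P^j$, and finish.
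- Otherwise, join each end through such a hub to the nearest marked edge. Traverse the first and last marked edges, and continue with the part strictly between them.

Every skipped run has $\ell^j$-length less than $1$, so (3) applies. An end at stage $j\ge2$ is incident to a path edge marked at stage $j-1$. An end at stage $1$ is incident to a path edge, and $b^0=1$. So the expected number of hub steps charged to a node $a$ at stage $j$ is at most $\sigma_a^{j-1}+\sigma_a^j\le17\sigma_a^j$. The new walks therefore load every conductor by $O(1)$ times its conductance.

A finished walk has at most $6J$ steps. An unfinished one contains an edge marked at stage $J$, so the expected number of these is at most $|cb^J|\le1/2$. Discard them. What remains, extended to $\partial$, is a flow of value at least $\kappa/2$ and energy $O(J\kappa)$.

Thus $\mathcal C(S)=\Omega(\kappa/L)$, and Lemma 1(b) gives $\alpha=O(L^7)$. The running time follows as in B.5. ∎

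## D Lower Bounds (Proof of Theorem 4)

**Lemma 6.** Let a scheme be $(\rho,\varepsilon)$-stable, let $r\ge1$ be an integer, and let $S_1,\dots,S_M$ satisfy $\kappa(S_i)\le\rho/r$. With probability at least $1-2\varepsilon$, at most $M/r$ of these sets contain a heard node.

*Proof.* The union of $r$ independent uniformly chosen sets has $\kappa\le\rho$. By Proposition 1, it contains a heard node with probability at most $\varepsilon$. Given a sample in which more than $M/r$ sets are heard, this probability is at least $1-(1-1/r)^r\ge1/2$. ∎

**Part (a).** Put $s=k/2$, $b=s^4$, $\Delta=2(1+1/s)b$ and $\rho=100b^s/s$. Take the complete $\Delta$-ary tree of depth $s$ rooted at $v$. Replace each edge on level $i\in\{1,\dots,s\}$ by $b^{s-i}$ parallel paths of two edges, and fix any features. This graph has $k^{O(k)}$ nodes.

Open each tree edge independently with probability $1/2$. Let $S$ be the set of tree leaves whose root path is open. By Hoeffding's inequality, an internal tree node has fewer than $b$ open child edges with probability at most $e^{-s^2/2}$. By a union bound, with probability $1-o(1)$ there is no such node. In that case there is an open $b$-ary subtree, so $\kappa_k(S)\ge b^s=k\rho/200$.

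Let $\mathcal T$ be the subtree spanned by $v$ and the heard tree leaves. It is independent of the open edges. The leaves below a level-$i$ edge have $\kappa\le b^{s-i}$. Apply Lemma 6 with $r=100b^i/s$. Except with probability $2\varepsilon$, the tree $\mathcal T$ has at most $\Delta^i/r\le e\,2^is/100$ edges on level $i$. By Markov's inequality, this holds on at least $s/2$ levels except with probability $4\varepsilon$.

We use the following theorem of Lyons (1992). In percolation with parameter $p$ on a tree, give level-$i$ edges conductance $p^i/(1-p)$. Then the root is connected to a leaf with probability at most twice the effective conductance between the root and the leaves.

For $p=1/2$, each of the $s/2$ levels above has total conductance at most $es/50$. By the Nash-Williams inequality, the effective conductance of $\mathcal T$ is at most $e/25$. Averaged over $S$, we get $p(E_S)\le4\varepsilon+2e/25<0.42$. For large $k$, some $S$ therefore has both $\kappa_k(S)\ge k\rho/200$ and $p(E_S)<1/2$. ∎

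**Part (b).** Let $s$ be a multiple of $60$ and $M=2^{s/60}$. There is a family $\mathcal A$ of $M$ subsets of $[s]$, each of size $s/2$, whose pairwise intersections have size at most $s/3$. Indeed, two random subsets violate this with probability at most $e^{-s/36}<M^{-2}$, by Hoeffding's inequality.

The neighbors of $v$ are all pairs $(A,z)$ with $A\in\mathcal A$ and $z\in\{0,1\}^A$. The second-hop nodes are the strings $x\in\{0,1\}^s$, and $x$ is adjacent to $(A,x_A)$ for every $A\in\mathcal A$. Thus $n\le2^{s+1}$. Put $\rho=20\cdot2^{s/2}/M$.

Choose $A\in\mathcal A$ and $y\in\{0,1\}^{[s]\setminus A}$ uniformly. Let $S$ be the set of strings that agree with $y$ outside $A$. The paths through the nodes $(A,x_A)$ show that $\kappa_2(S)=2^{s/2}=M\rho/20=\Omega(n^{1/60})\rho$.

We exclude two events.

- The set $S$ has at most $M2^{s/3}\le\rho$ neighbors $(A',z)$ with $A'\ne A$. An adversary could delete all their edges to $v$. So the sample contains one of these edges with probability at most $\varepsilon$.
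- By Lemma 6, more than $2^s/\rho$ strings are heard with probability at most $2\varepsilon$.

For each string $x$ heard within two hops, fix a set $A(x)$ such that the sample joins $x$ to $v$ through $(A(x),x_{A(x)})$. Outside the first event, $S$ is heard within two hops only if some such $x$ has $x\in S$ and $A(x)=A$. For a fixed sample and string, this has probability $2^{-s/2}/M$ over the choice of $(A,y)$.

Averaged over $S$, the probability of hearing $S$ within two hops is therefore at most
$$3\varepsilon+\frac{2^s}{\rho}\cdot\frac{2^{-s/2}}{M}=\frac15.$$
Some $S$ attains at most this average. ∎
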